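# Robust Nash equilibria in monotone N-person games: Embedding and realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the set of robust Nash equilibria can look like when the game without uncertainty has exactly one equilibrium. We work in the model of Nishimura, Hayashi and Fukushima, where $N$ players use mixed strategies, costs are quadratic, and the cost matrices and vectors lie in Frobenius and Euclidean balls. The block matrix of nominal costs is assumed to be positive definite (a slightly weaker condition suffices), and the numbers of pure strategies are unrestricted. Fix the radii of the balls, and let $k$ be the number of negative eigenvalues of the symmetric part of the $N\times N$ matrix of Frobenius radii. If $k=0$, the equilibrium is unique. If $k\ge1$, we prove that the possible equilibrium sets are, up to homeomorphism, exactly the nonempty compact semialgebraic subsets of $\Re^k$ with empty interior. Within this class, two-person games always have finitely many robust Nash equilibria, and the equilibrium sets of three-person games are exactly the nonempty finite planar graphs.

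## 1 Introduction

A player who does not know his cost function exactly may choose to minimize its worst value over an uncertainty set. If every player does so, the resulting equilibrium is called a robust Nash equilibrium. The notion is due to Aghassi and Bertsimas [2] and to Hayashi, Yamashita and Fukushima [9].

Nishimura, Hayashi and Fukushima [13] studied it for $N$-person games. In one of their models, player $i$ knows the cost matrix $A_{ij}$ only up to an error of Frobenius norm $\rho_{ij}$. With $A=(A_{ij})$ and $P=(\rho_{ij})$, they proved that the robust Nash equilibrium is unique if $A\succ0$ and $P\succeq0$, or if $A\succeq0$ and $P\succ0$ [13, Theorem 5.5]. Later work on robust games includes a semidefinite reformulation [14], the behavior under vanishing uncertainty [6], computational complexity [11], and sufficient conditions for uniqueness in related models [16]. Like the condition in [13], those in [16] rest on the monotonicity argument of Rosen [15].

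The condition $P\succeq0$ fails in simple situations, for instance when the players are uncertain only about their interactions with the others. This suggests the following question. *If the nominal game is strictly monotone and the radii are given, which spaces can be the set of robust Nash equilibria?*

For finite games without uncertainty, the shape of the equilibrium set is described by universality theorems. Datta [7] realized every real algebraic variety as the set of totally mixed equilibria of a three-person game. Levy [10] and Vigeral and Viossat [17] realized compact semialgebraic sets as projections of equilibrium sets. Balkenborg and Vermeulen [3, 4] showed that every nonempty compact semialgebraic set is homeomorphic to an entire equilibrium set. These results do not apply here, since the number of players and the radii are prescribed and the nominal game is strictly monotone. We know of no earlier study of the question above.

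In this paper, we show that the answer depends on the radii only through the number $k$ of negative eigenvalues of $P+P^\top$. For $k\geq1$ and unrestricted numbers of pure strategies, the spaces that occur are the nonempty compact semialgebraic subsets of $\Re^k$ with empty interior. Thus there are two obstructions to universality, and no others. In particular, $P\succeq0$ is necessary as well as sufficient for uniqueness in all games with $A\succ0$, and $k\le1$ is necessary and sufficient for finiteness in all such games. No genericity is assumed.

Two ideas are borrowed from earlier work. Reducing an equilibrium problem to a few parameters, and simulating a circuit in those parameters by a convex program, are familiar from games of low rank [1, 12]. Excluding unwanted equilibria by a force toward a chosen point of the target set follows [17]. The main new difficulty is that every pure strategy used in a simulation changes the norms in the worst cost functions, and that these changes must cancel exactly.

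Section 2 recalls the model. Section 3 derives the two obstructions, and Section 4 constructs a game with a prescribed equilibrium set. Section 5 gives consequences, an example, and an exact uniqueness criterion for fixed numbers of pure strategies.

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e$ or $e_n$ for a vector of ones. For a square matrix $B$, not necessarily symmetric, $B\succeq0$ ($B\succ0$) means that $v^\top Bv\ge0$ ($>0$) for all $v\ne0$. The Jacobian matrix of a mapping $F$ is denoted by $F'$. A set is semialgebraic if it is a finite union of sets, each defined by finitely many polynomial equations and inequalities.

## 2 Robust Nash equilibrium with uncertain costs

Let $\mathcal I:=\{1,\dots,N\}$. Player $i$ chooses $x^i$ in $S_i:=\{x^i\in\Re^{m_i}_+\mid e^\top x^i=1\}$, and we put $S:=\prod_iS_i$. His cost is

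$$\tfrac12(x^i)^\top\hat A_{ii}x^i+(x^i)^\top\Big(\sum_{j\ne i}\hat A_{ij}x^j+\hat c^i\Big),$$

and he knows only that $\|\hat A_{ij}-A_{ij}\|_F\le\rho_{ij}$ for $j\in\mathcal I$ and $\|\hat c^i-c^i\|\le\gamma_i$. Each $A_{ii}$ is symmetric. We call $A:=(A_{ij})$ and $c:=(c^i)$ the *nominal data*, and the nonnegative arrays $P:=(\rho_{ij})$ and $\gamma:=(\gamma_i)$ the *radii*. By [13, (5.8)], the worst cost is

$$\tilde f_i(x)=\tfrac12(x^i)^\top(A_{ii}+\rho_{ii}I)x^i+(c^i)^\top x^i+\sum_{j\ne i}\big((x^i)^\top A_{ij}x^j+\rho_{ij}\|x^i\|\|x^j\|\big)+\gamma_i\|x^i\|.\tag{2.1}$$

**Definition 2.1.** *A robust Nash equilibrium is a Nash equilibrium of the game with cost functions $\tilde f_i$ and strategy sets $S_i$. The set of all robust Nash equilibria is denoted by $\mathcal E$.*

We consider games satisfying the following assumption.

**Assumption 1.** *$A\succeq0$ and $A+R\succ0$, where $R:=\operatorname{diag}(\rho_{11}I_{m_1},\dots,\rho_{NN}I_{m_N})$.*

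It holds if $A\succ0$. It also holds if $A\succeq0$ and every $\rho_{ii}$ is positive. Hence it covers both cases of [13, Theorem 5.5].

For $x$ with nonzero blocks and $y\in\Re^N$ with positive components, define

$$n(x):=(\|x^i\|)_{i\in\mathcal I},\qquad t_i(y):=\frac{(Py+\gamma)_i}{y_i},\qquad F^i(x):=(Ax+c)^i+t_i(n(x))\,x^i .$$

Then $t_i\ge\rho_{ii}$, and $F^i$ is the gradient of $\tilde f_i$ with respect to $x^i$. Under Assumption 1, $\tilde f_i$ is strongly convex in $x^i$. Therefore $x\in S$ belongs to $\mathcal E$ if and only if $F:=(F^i)$ satisfies

$$\langle F(x),x'-x\rangle\ge0\qquad\forall x'\in S.\tag{2.2}$$

Equivalently, every component of $F^i(x)$ is at least $\lambda_i:=(x^i)^\top F^i(x)$, with equality on the support of $x^i$. The set $\mathcal E$ is nonempty [13, Theorem 5.3] and compact, and it is semialgebraic by the Tarski–Seidenberg theorem [5].

Let $k$ be the number of negative eigenvalues of $P+P^\top$, counted with multiplicity. Let the columns of $L\in\Re^{N\times k}$ be corresponding orthonormal eigenvectors, and put

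$$\Pi:=I-LL^\top,\qquad\Psi(x):=L^\top n(x)\in\Re^k .$$

The form $v^\top Pv$ is negative definite on the range of $L$ and nonnegative on the kernel of $L^\top$. Since $e^\top Pe\ge0$, the vector $e$ is not in the range of $L$. In particular, $k\le N-1$.

## 3 Embedding of the set of robust Nash equilibria

In this section, we show that $\Psi$ maps $\mathcal E$ injectively onto a set without interior points. We start from two identities.

**Lemma 3.1.** *Let $x,x'$ have nonzero blocks, and put $y:=n(x)$ and $y':=n(x')$. Then*

$$\begin{aligned}\langle F(x)-F(x'),x-x'\rangle={}&(x-x')^\top A(x-x')+(y-y')^\top P(y-y')\\&+\sum_i\big(t_i(y)+t_i(y')\big)\big(y_iy_i'-(x^i)^\top x'^i\big).\end{aligned}\tag{3.1}$$

*Moreover, for any $u=(u^i)$, with $\eta_i:=(x^i)^\top u^i/y_i$,*

$$u^\top F'(x)u=u^\top Au+\eta^\top P\eta+\sum_it_i(y)\big(\|u^i\|^2-\eta_i^2\big).\tag{3.2}$$

*In both formulas, every term of the last sum is nonnegative.*

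*Proof.* Write $t_i=t_i(y)$ and $t_i'=t_i(y')$. Expanding both sides shows that

$$\langle t_ix^i-t_i'x'^i,\,x^i-x'^i\rangle=(t_iy_i-t_i'y_i')(y_i-y_i')+(t_i+t_i')\big(y_iy_i'-(x^i)^\top x'^i\big).$$

Since $t_iy_i=(Py+\gamma)_i$, summation gives (3.1). The derivative of $(Pn(x)+\gamma)_i\,x^i/\|x^i\|$ in the direction $u$ is $(P\eta)_ix^i/y_i+t_i(u^i-\eta_ix^i/y_i)$, which gives (3.2). The last assertion is the Cauchy–Schwarz inequality. □

**Lemma 3.2.** *Suppose that Assumption 1 holds. Let $x,x'$ satisfy $e^\top x^i=e^\top x'^i=1$ for all $i$. If $\langle F(x)-F(x'),x-x'\rangle\le0$ and $\Psi(x)=\Psi(x')$, then $x=x'$.*

*Proof.* Since $L^\top(y-y')=0$, all terms on the right of (3.1) are nonnegative, and hence zero. If $\rho_{ii}>0$, then $t_i>0$, so $x^i$ and $x'^i$ are parallel and therefore equal. Thus $(x-x')^\top(A+R)(x-x')=0$. □

Lemma 3.2 does not require $x,x'\ge0$. This allows us to continue a family of equilibria analytically beyond $S$.

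**Lemma 3.3.** *Suppose that Assumption 1 holds and $k\ge1$. Let $\mathcal M$ be the affine hull of a nonempty face of $S$, let $T$ be the linear space parallel to $\mathcal M$, and let $\mathcal C:=\{x\in\mathcal M\mid F(x)\perp T\}$. Then $\Psi(\mathcal C)$ is compact and has empty interior.*

*Proof.* No block of a point of $\mathcal M$ vanishes, so $F$ and $\Psi$ are real analytic on $\mathcal M$. Fix $a\in\mathcal M$. For $x\in\mathcal C$, the nonnegativity of the radii gives

$$x^\top(A+R)x+c^\top x\le\langle F(x),x\rangle=\langle F(x),a\rangle .$$

The right-hand side grows at most linearly in $\|x\|$. Hence $\mathcal C$ is compact. By Lemma 3.2, $\Psi$ is a homeomorphism of $\mathcal C$ onto $\Sigma:=\Psi(\mathcal C)$.

Let $\tau^0=\Psi(x^0)$, with $x^0\in\mathcal C$, lie in the closure of $\operatorname{int}\Sigma$. Choose $\mu>0$ with $P+\mu LL^\top\succeq0$, and consider the system

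$$F(x)+\mu\,\Psi'(x)^\top\big(\Psi(x)-\tau\big)\perp T,\qquad x\in\mathcal M,\tag{3.3}$$

with parameter $\tau\in\Re^k$. By (3.2), its derivative in $x$ at $(x^0,\tau^0)$ has the quadratic form

$$u^\top Au+\eta^\top(P+\mu LL^\top)\eta+\sum_it_i\big(\|u^i\|^2-\eta_i^2\big)\qquad(u\in T).$$

All terms are nonnegative. If they vanish and $\rho_{ii}>0$, then $u^i$ is parallel to the $i$th block of $x^0$, and $e^\top u^i=0$ forces $u^i=0$. Then $u^\top(A+R)u=0$, so $u=0$. Thus the form is positive definite. By the analytic implicit function theorem, (3.3) has a locally unique analytic solution $x(\tau)$ on a small open ball $\mathcal O$ around $\tau^0$.

If $\mathcal O$ is small enough and $\tau\in\mathcal O\cap\Sigma$, the preimage of $\tau$ in $\mathcal C$ is close to $x^0$ and solves (3.3), so it equals $x(\tau)$. Hence the analytic mapping $\Psi(x(\tau))-\tau$ vanishes on the nonempty open set $\mathcal O\cap\operatorname{int}\Sigma$, and therefore on $\mathcal O$. By (3.3), $x(\tau)\in\mathcal C$ for all $\tau\in\mathcal O$, and so $\mathcal O\subseteq\Sigma$.

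We have shown that $\operatorname{int}\Sigma$ is closed. Being also open and bounded in $\Re^k$, it is empty. □

These lemmas give the first half of the classification.

**Theorem 3.4.** *Suppose that Assumption 1 holds. If $k=0$, then $\mathcal E$ is a single point. If $k\ge1$, then $\Psi$ maps $\mathcal E$ homeomorphically onto a nonempty compact semialgebraic subset of $\Re^k$ with empty interior.*

*Proof.* By (2.2), any $x,x'\in\mathcal E$ satisfy $\langle F(x)-F(x'),x-x'\rangle\le0$. By Lemma 3.2, the continuous semialgebraic mapping $\Psi$ is injective on the compact set $\mathcal E$. This settles the case $k=0$. Each $x\in\mathcal E$ lies in the relative interior of a face of $S$, and hence in the corresponding set $\mathcal C$. For $k\geq1$, Lemma 3.3 then shows that $\Psi(\mathcal E)$ is covered by finitely many closed nowhere dense sets. □

## 4 Realization of a prescribed set

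In this section, we prove the converse of Theorem 3.4. The radii are fixed and $k\ge1$, so that $N\ge2$. Indices of players are taken modulo $N$. We repeatedly use Finsler's lemma: if a quadratic form $q_1$ is positive definite on the kernel of a positive semidefinite form $q_2$, then $q_1+\mu q_2$ is positive definite for all large $\mu$.

The equilibria will have norm vectors of the form

$$y(s):=\tfrac12e+Ls\in[\tfrac14,\tfrac34]^N,\qquad s\in\mathcal B:=\{s\in\Re^k\mid\|s\|\le\tfrac14\}.$$

Let $H$ be the span of $e$ and the columns of $L$. These $k+1$ vectors are independent, so there are $\phi_0,\dots,\phi_k\in\Re^N$ with $\phi_0^\top y(s)=1$ and $\phi_j^\top y(s)=s_j$ for $j\ge1$. With $\hat P:=P+\gamma\phi_0^\top$, we have

$$t_i(y(s))\,y_i(s)=(\hat Py(s))_i.\tag{4.1}$$

The forms of $P$ and $\hat P$ agree and are negative definite on the range of $L$, which equals $H\cap\phi_0^\perp$. By Finsler's lemma, we can fix a large $\Lambda>0$ and a small $\beta>0$ such that

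$$\Lambda\Pi-P\succ0,\qquad\Lambda\Pi-\hat P\succ0,\tag{4.2}$$

$$v^\top\hat Pv+\beta(\phi_j^\top v)^2-\beta^{-1}(\phi_0^\top v)^2<0\qquad(0\ne v\in H,\ j=1,\dots,k).\tag{4.3}$$

### 4.1 Functions computed at constant norm

We first describe a device in which player $i$ holds a vector $y_i(s)g(s)$. The mapping $g$ carries functions of $s$, but its norm does not depend on $s$.

For a matrix $W$ with $N$ columns, put $p(W):=\frac12\operatorname{tr}(W\hat PW^\top)$. This is the sum of $\frac12v^\top\hat Pv$ over the rows $v^\top$ of $W$. Inequalities such as $W\geq0$ are meant entrywise.

**Definition 4.1.** *A continuous mapping $g:\mathcal B\to\Re^D_+$ is admissible if $\|g(s)\|$ is a positive constant and there is a polynomial $q$ of degree at most two on $\Re^{D\times N}$ such that*

(a) *$q(W)\ge0$ for $W\ge0$, and $q(g(s)y(s)^\top)=0$ for $s\in\mathcal B$;*

(b) *$q-p$ is strongly convex.*

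The constant $g=1$ is admissible by (4.2), with $q(W)=\frac\Lambda2\|\Pi(W^\top-\frac12e)\|^2$. If $g$ is admissible and $\kappa>0$, then so is $\kappa g$, with the polynomial $\kappa^2q(W/\kappa)$. The concatenation of two admissible mappings is admissible, with the sum of their polynomials.

**Lemma 4.2.** *Let $g$ be admissible, and let $\tilde g:\mathcal B\to\Re^{\tilde D}_+$ be continuous with constant norm. Suppose that a quadratic form $\tilde q(W,\tilde W)$ is nonnegative for $W,\tilde W\ge0$ and vanishes at $(g(s)y(s)^\top,\tilde g(s)y(s)^\top)$ for all $s\in\mathcal B$. Suppose further that $\tilde q(0,\tilde W)-p(\tilde W)$ is positive definite. Then $(g,\kappa\tilde g)$ is admissible for small $\kappa>0$.*

*Proof.* The polynomial $q(W)+\tilde q(\kappa W,\tilde W)$ satisfies (a), since $\tilde q$ is homogeneous. It satisfies (b) for $\kappa=0$, and hence for small $\kappa$. □

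Let $\mathcal A$ be the vector space of functions on $\mathcal B$ of the form $v^\top g$, with $g$ admissible and $v$ constant. Let $\mathcal R$ be the algebra generated by the constants and the functions $1/(1+\beta^2s_j^2)$ and $s_j/(1+\beta^2s_j^2)$, $j=1,\dots,k$. With $\chi(s):=\prod_j(1+\beta^2s_j^2)$, we have

$$f/\chi^l\in\mathcal R\quad\text{for every polynomial $f$ of degree at most }l.\tag{4.4}$$

**Lemma 4.3.** *The following statements hold.*

(a) *$\mathcal A$ is closed under absolute values, and hence under finite maxima and minima.*

(b) *$\mathcal A$ is closed under multiplication by elements of $\mathcal R$. In particular, $\mathcal R\subseteq\mathcal A$.*

(c) *Given finitely many functions in $\mathcal A$, there is an admissible $g=(g^0,g^+)$ with $\|g\|=1$ and $g^+>0$ on $\mathcal B$, such that the given functions, the constant $1$ and the components of $g^0$ are linear combinations of the components of $g^+$.*

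*Proof.* In each part we apply Lemma 4.2, and $\mu$ denotes a sufficiently large number.

(a) Consider $v^\top g$ with $\|v\|=1$. Let $O$ be an orthogonal matrix with first row $v^\top$, and put $\tilde g:=(\max(Og,0),\max(-Og,0))$. Then $\|\tilde g\|=\|g\|$. For $\tilde W$ with row blocks $W_1,W_2$, take

$$\tilde q:=\mu\big(\|W_1-W_2-OW\|_F^2+2\operatorname{tr}(W_1^\top W_2)\big).$$

Since $\tilde q(0,\tilde W)=\mu\|\tilde W\|_F^2$, Lemma 4.2 applies. The function $|v^\top g|$ is a sum of two components of $\tilde g$.

(b) Let $g$ be admissible, fix $j$, and put $\vartheta:=2\arctan(\beta s_j)$. Then

$$\sin\vartheta=\beta s_j(1+\cos\vartheta),\qquad1-\cos\vartheta=\beta s_j\sin\vartheta.\tag{4.5}$$

The mapping

$$\tilde g:=\big((1+\cos\vartheta)g,\ (1-\cos\vartheta)g,\ (1+\sin\vartheta)g,\ (1-\sin\vartheta)g\big)$$

is nonnegative and has norm $\sqrt6\,\|g\|$. For $\tilde W$ with row blocks $W_1,\dots,W_4$, put $V_1:=(W_1-W_2)/2$ and $V_2:=(W_3-W_4)/2$. Consider the homogeneous linear conditions

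$$\begin{gathered}W_1+W_2=W_3+W_4=2W,\qquad\text{the rows of $V_1$ and $V_2$ lie in }H,\\V_2\phi_0=\beta(W+V_1)\phi_j,\qquad(W-V_1)\phi_0=\beta V_2\phi_j.\end{gathered}\tag{4.6}$$

By (4.5), they hold at $(gy^\top,\tilde gy^\top)$. Let $\tilde q$ be $\mu$ times the sum of their squared residuals.

Suppose that (4.6) holds with $W=0$ and $\tilde W\ne0$. Then $\tilde W$ has the blocks $V_1,-V_1,V_2,-V_2$. The matrix $V\neq0$ obtained by stacking $V_1$ and $V_2$ satisfies $\|V\phi_0\|=\beta\|V\phi_j\|$. Summing (4.3) over its rows gives $p(\tilde W)=2p(V)<0$. By Finsler's lemma, $\tilde q(0,\cdot)-p$ is positive definite, and Lemma 4.2 applies.

Thus $\mathcal A$ is closed under multiplication by $(1+\cos\vartheta)/2$ and $\sin\vartheta/(2\beta)$. These are the generators of $\mathcal R$.

(c) By concatenation, there is an admissible $g^0$ such that $1$ and the given functions are linear combinations of its components. For $\alpha>\|g^0\|$, the mapping $\tilde g:=(\alpha e+g^0,\alpha e-g^0)$ is positive, has constant norm, and equals $Gg^0$ for a constant matrix $G$. Apply Lemma 4.2 with $\tilde q:=\mu\|\tilde W-GW\|_F^2$, and normalize. □

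### 4.2 Encoding the set and the simplex constraints

A vector $y_i(s)g(s)$ can be a mixed strategy only if the components of $g(s)$ sum to $1/y_i(s)$. We therefore need a function in $\mathcal A$ that equals $1/y_i$ on the target set. This is where the empty interior is used. Put $r:=1/(12\sqrt N)$.

**Lemma 4.4.** *Let $Z\subset\Re^k$ be a nonempty compact semialgebraic set with empty interior. There exist a set $X\subseteq\{s\mid\|s\|\le r/2\}$ homeomorphic to $Z$, a point $s^*\in X$, a continuous function $\pi\ge0$ on $\mathcal B$ with zero set $X$, functions $h_i,\ell_i\in\mathcal A$, and a constant $C$ such that, on $\mathcal B$,*

$$h_i\ge\tfrac43,\qquad|1-y_ih_i|\le C\,\pi\,\|s-s^*\|^2,\qquad y_{i+1}\ell_i=\pi\cdot\big(y_i-y_i(s^*)\big)\qquad(i\in\mathcal I).\tag{4.7}$$

*Proof.* Let $\sigma:=y_1\cdots y_N/\chi^{N+1}$, which is positive on $\mathcal B$, and let $\Phi(s):=\sigma(s)s$. By (4.4), the functions $\Phi_j$ and $\Phi_j/y_i$ belong to $\mathcal R$. Since $\Phi'(0)=\sigma(0)I$, the mapping $\Phi$ sends a closed ball $\mathcal B_0$ around $0$, of radius at most $r/2$, homeomorphically onto a neighborhood of $0$.

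As $Z$ has empty interior, some nonzero polynomial $f$ vanishes on it [5, Section 2.8]. After translating $Z$ and then shrinking it toward the origin, we may assume that $f(0)=1$ and $Z\subseteq\Phi(\mathcal B_0)$. Put $X:=\mathcal B_0\cap\Phi^{-1}(Z)$, and choose any $s^*\in X$.

The function $\psi:=f\circ\Phi\in\mathcal R$ vanishes on $X$. Since $1-\psi^3$ is a polynomial in $\Phi_1,\dots,\Phi_k$ without constant term, we have $(1-\psi^3)/y_i\in\mathcal R$. Put

$$h_i:=\max\{(1-\psi^3)/y_i,\ 4/3\}\in\mathcal A.$$

Because $1/y_i\ge4/3$, we obtain $|1-y_ih_i|\le|\psi|^3$.

The set $X$ is closed and semialgebraic. By the finiteness theorem [5, Theorem 2.7.2], it has the form $\bigcup_a\bigcap_b\{f_{ab}\le0\}$ with finitely many polynomials $f_{ab}$. For large $l$, the function

$$\pi_0:=|\psi|+\min_a\max_b\max\{f_{ab}/\chi^l,0\}$$

belongs to $\mathcal A$ and has zero set $X$. Put $\pi:=\sigma\pi_0$ and $\ell_i:=\pi_0\,\sigma\cdot(y_i-y_i(s^*))/y_{i+1}$. Then $\ell_i\in\mathcal A$ by (4.4) and Lemma 4.3(b). Finally, $|\psi|$ is bounded on $\mathcal B$ by a constant multiple of $\pi$, and also by a constant multiple of $\|s-s^*\|$. This proves (4.7). □

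We fix the objects of Lemma 4.4. The construction has one further parameter $\varepsilon>0$, and we write $\theta:=\sqrt{1-\varepsilon^2}$. From now on, $C$ denotes positive constants that may change from line to line. They do not depend on $\varepsilon$, on the integer $M$ below, or on the points under consideration.

The next lemma gives each player $M$ extra coordinates, called his *reservoir*. It can absorb probability mass with almost no effect on the norm.

**Lemma 4.5.** *There is an integer $D$ such that, for every small $\varepsilon>0$, there exist an integer $M\ge\varepsilon^{-6}$, continuous mappings $\bar w^i:\mathcal B\to\Re^{D+M}_+$, vectors $a^i,b^i\in\Re^{D+M}$, and a matrix $B$ with $N\times N$ blocks of order $D+M$, with the following properties. Here $\bar w:=(\bar w^i)$, $b:=(b^i)$, and the reservoir consists of the last $M$ coordinates of a block.*

(a) *The diagonal blocks of $B$ are symmetric, $B-C^{-1}I\succeq0$, and $\|B\|,\|b\|,\|a^i\|\le C$.*

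(b) *Every permutation of one player's reservoir commutes with $B$ and fixes $b$ and $\bar w(s)$.*

(c) *On $\mathcal B$, we have $\|\bar w^i\|=y_i$, $\ \theta y_i+\varepsilon e^\top\bar w^i=y_ih_i$, and $(a^i)^\top\bar w^{i+1}=\pi\cdot(y_i-y_i(s^*))$.*

(d) *The vector $\bar\nu^i(s):=(B\bar w(s)+b)^i+t_i(y(s))\bar w^i(s)$ is nonnegative, orthogonal to $\bar w^i(s)$, and zero on the reservoir.*

*Proof.* Apply Lemma 4.3(c) to the functions $h_i,\ell_i$. We obtain $g=(g^0,g^+)$ with values in $\Re^D$, and its polynomial $q$. Identify $W$ with the vector $w=(w^i)$ of its columns, and define $B_0$ and $b_0$ by

$$(B_0w+b_0)^i:=\nabla_{w^i}q(w)-\sum_j\hat P_{ij}w^j.$$

The diagonal blocks of $B_0$ are symmetric. Its symmetric part is the Hessian of $q-p$, so $B_0\succ0$. At $w=(y_i(s)g(s))_i$, formula (4.1) gives

$$(B_0w+b_0)^i+t_i(y(s))w^i=\nabla_{w^i}q(w)=:\nu_0^i(s).$$

This $w$ minimizes $q$ over the nonnegative orthant. Hence $\nu_0^i(s)$ is nonnegative and orthogonal to $g(s)$. In particular, it vanishes on the coordinates of $g^+$.

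Now fix $\varepsilon$, and choose $v^i$ with $(v^i)^\top g^+=(h_i-\theta)/\varepsilon-e^\top g^0$. For large $M$, choose $\mu_i>0$ so that $(v^i,\mu_ie_M)$ and $(e,e_M)$ have the same norm. Then $\mu_i=1+O(1/M)$, so the distance between these vectors stays bounded as $M\to\infty$, and their angle tends to zero.

Let $Q_i$ be the rotation in their plane that takes the first vector to the second, or the identity if they coincide. Extend it by the identity on the coordinates of $g^0$. Then $Q_i$ commutes with permutations of the reservoir, and $\|Q_i-I\|\to0$ as $M\to\infty$. Write $Q:=\operatorname{diag}(Q_i)$ and $\ell_i=(a_0^i)^\top g$, and put

$$\bar w^i:=y_iQ_i(g,0),\qquad a^i:=Q_{i+1}(a_0^i,0),\qquad B:=Q(B_0\oplus I)Q^\top,\qquad b:=Q(b_0,0),$$

where $I$ acts on the reservoirs. Properties (a)–(c) follow directly. Since $\bar\nu^i=Q_i(\nu_0^i,0)=(\nu_0^i,0)$, so does (d).

It remains to check that $\bar w^i\ge0$. Take $M\ge\varepsilon^{-6}$ so large that the coordinates belonging to $g^+$ remain positive on the compact set $\mathcal B$. The reservoir coordinates are equal, and by (c), $\varepsilon$ times their sum is at least $y_i(h_i-\theta)-\varepsilon\sqrt D\ge\frac1{12}-\varepsilon\sqrt D>0$. □

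### 4.3 The game and its robust Nash equilibria

Give each player $D+M+3$ pure strategies, and write his mixed strategy as

$$x^i=(\theta z_i,\ \varepsilon w^i,\ u_i^+,\ u_i^-),\qquad z_i,u_i^\pm\in\Re,\quad w^i\in\Re^{D+M}.$$

We define the nominal data by

$$(Ax+c)^i:=\begin{bmatrix}\theta\big(\Lambda\Pi(z-\frac12e)-Pz-\gamma\big)_i+\varepsilon^2(a^i)^\top w^{i+1}+(u_{i+1}^+-u_{i+1}^-)/\varepsilon\\\varepsilon(Bw+b)^i\\u_i^++\theta\big(2r-(z_{i-1}-\frac12)\big)/\varepsilon\\u_i^-+\theta\big(2r+(z_{i-1}-\frac12)\big)/\varepsilon\end{bmatrix}.\tag{4.8}$$

The variables $z$ carry most of the norm, the variables $u^\pm$ keep $z$ near $\frac12e$, and the variables $w$ push $z$ toward $y(s^*)$ unless $z\in y(X)$.

**Lemma 4.6.** *For small $\varepsilon$, the blocks $A_{ii}$ are symmetric and $A\succ0$. Moreover, for each $s\in X$, the point $\bar x(s)$ with blocks $\bar x^i(s):=(\theta y_i(s),\varepsilon\bar w^i(s),0,0)$ is a robust Nash equilibrium.*

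*Proof.* Group the coordinates of $x$ as $\theta z$, $\varepsilon w$ and $u$. The corresponding diagonal blocks of $A$ are $\Lambda\Pi-P$, $B$ and $I$. The coupling between $\theta z$ and $u$ is skew-symmetric, and the only other coupling has norm at most $C\varepsilon$. Hence $A\succ0$ by (4.2) and Lemma 4.5(a). Both couplings join different players, so each $A_{ii}$ is symmetric.

For $s\in X$, we have $\pi(s)=0$ and $y_i(s)h_i(s)=1$. By Lemma 4.5(c), $\bar x(s)\in S$ and $n(\bar x(s))=y(s)$. The first component of $F^i(\bar x(s))$ is therefore zero, its middle part is $\varepsilon\bar\nu^i(s)$, and its last two components are at least $\theta r/\varepsilon$. Thus $F(\bar x(s))$ is nonnegative and orthogonal to $\bar x(s)$, which implies (2.2). □

**Lemma 4.7.** *For small $\varepsilon$, every robust Nash equilibrium equals $\bar x(s)$ for some $s\in X$.*

*Proof.* Let $x\in\mathcal E$, and write $n:=n(x)$ and $U:=\sum_i(u_i^++u_i^-)$. Since $x\in S$, we have $\theta z_i\le1$, $\varepsilon\|w^i\|\le1$ and $t_i(n)\|x^i\|\le C$.

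*Step 1: confinement.* Let $x^*:=\bar x(s^*)$. By (2.2), (3.1) and the proof of Lemma 4.6,

$$0\ge\langle F(x),x-x^*\rangle\ge\langle F(x^*),x-x^*\rangle-C\ge\theta rU/\varepsilon-C.$$

Hence $U\le C\varepsilon$. It follows from (4.8) that the numbers $\lambda_i=(x^i)^\top F^i(x)$ satisfy $|\lambda_i|\le C$.

The component of $F(x)$ belonging to $u_{i+1}^\pm$ differs from $\theta(2r\mp(z_i-\frac12))/\varepsilon$ by at most $C$. It is at least $\lambda_{i+1}$, with equality if $u_{i+1}^\pm>0$. For small $\varepsilon$, we conclude that

$$|z_i-\tfrac12|\le3r,\qquad\text{and}\qquad u_{i+1}^\pm>0\ \Longrightarrow\ \pm(z_i-\tfrac12)\ge\tfrac32r.\tag{4.9}$$

Consequently $s:=L^\top(z-\frac12e)$ lies in $\mathcal B$, and $z-y(s)=\Pi(z-\frac12e)$. The vectors $z$, $y(s)$ and $n$ lie in $[\frac15,1]^N$, where each $t_i$ is bounded and Lipschitz continuous. Below, $y,h_i,\pi,\bar w,\bar\nu$ are evaluated at this $s$. Put

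$$d:=\|z-y\|,\qquad E:=\|w-\bar w\|,\qquad\Theta:=d+U/\varepsilon+\varepsilon^2\pi\|s-s^*\|^2.$$

We have $\Theta\le C$, and we shall prove that $\Theta=0$.

*Step 2: the variables $w$.* We have

$$n_i^2-z_i^2=\varepsilon^2(\|w^i\|^2-z_i^2)+(u_i^+)^2+(u_i^-)^2 .$$

Since $\big|\|w^i\|-z_i\big|\le E+d$ and $\varepsilon(\|w^i\|+z_i)\le2$, it follows that

$$\|n-z\|\le C\varepsilon(E+\Theta).\tag{4.10}$$

Let $\iota\in\Re^{D+M}$ equal $1/M$ on the reservoir and $0$ elsewhere, so that $\|\iota\|\le\varepsilon^3$. Put

$$\hat w^i:=\bar w^i+\varepsilon^{-1}\xi_i\iota,\qquad\xi_i:=(1-y_ih_i)-\theta(z_i-y_i)-u_i^+-u_i^-.$$

By (4.7), $|\xi_i|\le C\Theta/\varepsilon^2$, and so $\|\hat w-\bar w\|\le C\Theta$. By Lemma 4.5(c),

$$\varepsilon e^\top\hat w^i=\varepsilon e^\top w^i=1-\theta z_i-u_i^+-u_i^-\ge\tfrac14-C\varepsilon.\tag{4.11}$$

The first $D$ coordinates of $\varepsilon\hat w^i$ are nonnegative and sum to at most $\varepsilon\sqrt D$, and its reservoir coordinates are equal. Hence $\hat w^i\ge0$, and replacing $w$ by $\hat w$ in $x$ gives a point of $S$.

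Let $\nu^i:=(Bw+b)^i+t_i(n)w^i$. Then (2.2) gives $\langle\nu,w-\hat w\rangle\le0$, while Lemma 4.5(d) gives $\langle\bar\nu,w-\hat w\rangle=\langle\bar\nu,w\rangle\ge0$. Thus $\langle\nu-\bar\nu,w-\hat w\rangle\le0$, where

$$\nu^i-\bar\nu^i=(B(w-\bar w))^i+t_i(n)(w^i-\bar w^i)+\big(t_i(n)-t_i(y)\big)\bar w^i.$$

Using Lemma 4.5(a) and $t_i(n)\ge0$, we obtain

$$\|w-\hat w\|\le C\big(\|\hat w-\bar w\|+\|n-y\|\big).$$

Together with (4.10), this yields $E\le C\Theta+C\varepsilon E$. For small $\varepsilon$, we therefore have

$$E\le C\Theta,\qquad\|n-z\|\le C\varepsilon\Theta,\qquad\|\nu-\bar\nu\|\le C\Theta.\tag{4.12}$$

*Step 3: the multipliers.* The worst cost of player $i$ is strongly convex in $x^i$ and, by Lemma 4.5(b), invariant under permutations of his reservoir. Hence the reservoir coordinates of $w^i$ are equal. By (4.12), $\|w^i\|\le C$, so the first $D$ coordinates of $\varepsilon w^i$ sum to at most $C\varepsilon$. By (4.11), the reservoir coordinates are positive. Therefore $\lambda_i=\varepsilon\iota^\top\nu^i=\varepsilon\iota^\top(\nu^i-\bar\nu^i)$, and

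$$|\lambda_i|\le C\varepsilon\Theta.\tag{4.13}$$

*Step 4: the variables $z$.* Since $z_i>0$, the first component of $F^i(x)$ equals $\lambda_i$. As $(Pz+\gamma)_i=t_i(z)z_i$, this means that

$$\theta\Lambda(z_i-y_i)+\theta\big(t_i(n)-t_i(z)\big)z_i+\varepsilon^2(a^i)^\top w^{i+1}+(u_{i+1}^+-u_{i+1}^-)/\varepsilon=\lambda_i.$$

By (4.12), (4.13) and Lemma 4.5(c),

$$\Big\|\theta\Lambda(z-y)+\varepsilon^2\pi L(s-s^*)+\varepsilon^{-1}(u_{i+1}^+-u_{i+1}^-)_{i\in\mathcal I}\Big\|\le C\varepsilon\Theta.\tag{4.14}$$

Let $\zeta:=(z-y)/d$ if $d>0$ and $\zeta:=0$ otherwise, and let $z':=y(s^*)-\frac r2\zeta$. Then

$$|z_i'-\tfrac12|\le r,\qquad z-z'=L(s-s^*)+(d+\tfrac r2)\zeta,\qquad L^\top\zeta=0.$$

Take the inner product of the vector in (4.14) with the bounded vector $z-z'$. Using (4.9) for the last term, we get

$$\tfrac r2\theta\Lambda d+\varepsilon^2\pi\|s-s^*\|^2+\tfrac r2\,U/\varepsilon\le C\varepsilon\Theta.$$

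Thus $\Theta\le C\varepsilon\Theta$, and $\Theta=0$ for small $\varepsilon$. This gives $z=y(s)$, $U=0$ and $s\in X$. Finally, $w=\bar w(s)$ by (4.12). □

We can now prove the main theorem.

**Theorem 4.8.** *Fix $N$ and the radii $P,\gamma$, and suppose that $P+P^\top$ has exactly $k\ge1$ negative eigenvalues. Let the numbers of pure strategies be unrestricted. For a topological space $Z$, the following statements are equivalent.*

(i) *$Z$ is homeomorphic to the set of robust Nash equilibria of a game with these radii and $A\succ0$.*

(ii) *$Z$ is homeomorphic to the set of robust Nash equilibria of a game with these radii that satisfies Assumption 1.*

(iii) *$Z$ is homeomorphic to a nonempty compact semialgebraic subset of $\Re^k$ with empty interior.*

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 3.4. Suppose that (iii) holds. By Lemmas 4.6 and 4.7, the game (4.8) with small $\varepsilon$ has $A\succ0$ and $\mathcal E=\bar x(X)$. The mapping $\bar x$ is continuous and injective on the compact set $X$, which is homeomorphic to $Z$. Hence (i) holds. □

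## 5 Consequences and examples

### 5.1 Uniqueness, finiteness and planarity

We first spell out the classification for small $k$. A finite graph is regarded as a topological space and may have isolated vertices.

**Corollary 5.1.** *Fix the radii, and consider all games that satisfy Assumption 1, or all games with $A\succ0$, with any numbers of pure strategies.*

(a) *Every such game has a unique robust Nash equilibrium if and only if $P\succeq0$.*

(b) *Every such game has finitely many robust Nash equilibria if and only if $k\le1$. This always holds for $N=2$. If $k\geq1$, every positive integer occurs as the number of equilibria.*

(c) *If $k=2$, the equilibrium sets are, up to homeomorphism, exactly the nonempty finite planar graphs. For $N=3$, every equilibrium set is homeomorphic to such a graph.*

(d) *If $k\ge1$, the largest possible dimension of an equilibrium set is $k-1$.*

*Proof.* A semialgebraic subset of $\Re^k$ has empty interior if and only if its dimension is less than $k$, and a compact semialgebraic set has a finite triangulation [5, Section 2.8 and Theorem 9.2.1]. Conversely, every finite planar graph has a polygonal embedding in $\Re^2$. The assertions now follow from Theorems 3.4 and 4.8 and the inequality $k\le N-1$. □

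For example, let $\rho_{ii}=0$ and $\rho_{ij}=\rho>0$ for $i\ne j$, so that $k=N-1$, and let $A\succ0$. With three players, the complete graph $K_4$ is an equilibrium set, but $K_5$ is not. With four players, every nonempty finite graph and every closed orientable surface is an equilibrium set, but the Klein bottle is not.

The theorem also accounts for a margin of monotonicity. For $\alpha\ge0$, replacing $(A,P)$ by $(A-\alpha I,P+\alpha I)$ does not change (2.1). Hence the same classification holds for the games with $A-\alpha I\succ0$, where $k$ now counts the eigenvalues of $(P+P^\top)/2$ below $-\alpha$.

The next example shows that the condition $A+R\succ0$ cannot be dropped from Theorem 3.4.

**Example 5.2.** Let $N=2$, $m_1=m_2=5$, $A=0$, $\gamma=0$, $\rho_{11}=\rho_{22}=0$ and $\rho_{12}=\rho_{21}=2$, so that $k=1$. Let $v:=(1,0,0,0,0)^\top$ and $c^1=c^2=-v$. For $\alpha_1,\alpha_2\in[\frac14,1]$ with $4\alpha_1\alpha_2=1$, put $x^i:=\alpha_iv+(1-\alpha_i)e/5$. Then $\|x^i\|^2=(1+4\alpha_i^2)/5$, which gives $t_i(n(x))=1/\alpha_i$. Hence $F^i(x)=-v+x^i/\alpha_i$ is a multiple of $e$. Since each worst cost is convex in the player's own strategy, these points form an arc of robust Nash equilibria.

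### 5.2 Fixed numbers of pure strategies

The games of Section 4 have many pure strategies. When their numbers are prescribed, the exact condition for uniqueness is weaker than $P\succeq0$.

**Proposition 5.3.** *Fix the radii and the numbers $m_i\ge2$. Every game with $A\succ0$ has a unique robust Nash equilibrium if and only if*

$$P+\operatorname{diag}\Big(\frac{t_i(y)}{m_iy_i^2-1}\Big)\succeq0\qquad\text{for all }y\in\prod_i\big(m_i^{-1/2},1\big].\tag{5.1}$$

*In particular, this holds if $P$ is symmetric and $m_i=2$ for all $i$.*

*Proof.* Let $G(x):=F(x)-Ax-c$, which depends only on the radii. If $G$ is monotone on $S$, then $F$ is strictly monotone, and the equilibrium is unique [8]. Otherwise, there are $x,x'\in S$ such that $u:=x-x'$ and $v:=G(x')-G(x)$ satisfy $u^\top v>0$. The BFGS formula

$$A:=I-\frac{uu^\top}{u^\top u}+\frac{vv^\top}{u^\top v}$$

gives a symmetric positive definite matrix with $Au=v$. With $c:=-Ax-G(x)$, we have $F(x)=F(x')=0$, so there are two equilibria.

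It remains to show that $G$ is monotone on $S$ if and only if (5.1) holds. Monotonicity means that (3.2), with $A=0$, is nonnegative whenever $x\in S$ and $e^\top u^i=0$ for all $i$. By continuity, it suffices to consider points with $x^i\ne e/m_i$ for all $i$. Their norm vectors fill the box in (5.1).

We have $y_i\eta_i=(x^i-e/m_i)^\top u^i$ and $\|x^i-e/m_i\|^2=y_i^2-1/m_i$. The Cauchy–Schwarz inequality therefore gives

$$\|u^i\|^2-\eta_i^2\ge\frac{\eta_i^2}{m_iy_i^2-1}.$$

Equality holds when $u^i$ is a multiple of $x^i-e/m_i$, and every $\eta\in\Re^N$ arises in this way. This proves the equivalence.

Finally, let $m_i=2$ and $P=P^\top$. Then $m_iy_i^2-1\le1$, and the quadratic form in (5.1) is at least

$$\sum_{i,j}\rho_{ij}\Big(\eta_i\eta_j+\frac{y_j}{y_i}\eta_i^2\Big)=\frac12\sum_{i,j}\rho_{ij}y_iy_j\Big(\frac{\eta_i}{y_i}+\frac{\eta_j}{y_j}\Big)^2\ge0.\qquad\square$$

## 6 Concluding remarks

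For quadratic games in mixed strategies that satisfy Assumption 1, with prescribed radii and unrestricted numbers of pure strategies, we have determined all sets of robust Nash equilibria up to homeomorphism. The answer depends only on the number $k$ of negative eigenvalues of $P+P^\top$, and the uniqueness theorem [13, Theorem 5.5] falls under the case $k=0$.

Two questions remain open. The first concerns monotone games for which $A+R$ is not positive definite, such as zero-sum polymatrix games with $\rho_{ii}=0$. Example 5.2 shows that dimension $k$ can occur there, and we do not know for which radii it does. The second is how many pure strategies are needed to realize a given set. Our construction makes no attempt to keep this number small.
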